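# The True Complexity Behind Variance Controlled Stochastic Gradients: Counterexamples and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi and Gunn claim that their method VCSG reaches $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ on a smooth non-convex finite sum with $O(\min\{\epsilon^{-3/2},n^{1/4}/\epsilon\})$ gradient evaluations. **Their main theorem is false, so it cannot be proved as stated.** One quadratic in one variable violates both of its bounds. We repair the two bounds with a single descent inequality. We then show that no algorithm attains the claimed rate: under the same assumptions, the optimal rate is $\Theta(\min\{\epsilon^{-3/2},n^{1/2}/\epsilon\})$. The upper bound is known. Peng, Tang and Jia recently proved the lower bound without a constraint on the variance, by a mutual information argument. Our proof includes that constraint, and its only probabilistic estimate is Hoeffding's inequality.

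## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

whose components have Lipschitz gradients but need not be convex. Cost is counted in calls to the following oracle.

**Definition 1.1** ([2]). Given $i\in[n]$ and $x\in\mathbb R^d$, the incremental first-order oracle (IFO) reports $f_i(x)$ and $\nabla f_i(x)$.

Write $a\wedge b=\min(a,b)$. Gradient descent makes the squared gradient at most $\epsilon$ in $O(n/\epsilon)$ calls, and SGD does so in $O(\epsilon^{-2})$ calls [3]. SVRG needs $O(n+n^{2/3}/\epsilon)$ calls [4], and its batched form SCSG needs $O(\epsilon^{-5/3}\wedge n^{2/3}/\epsilon)$ [5]. With the recursive estimator of SARAH [6], SPIDER [7] and PAGE [8, 9] reach $O(\epsilon^{-3/2}\wedge n^{1/2}/\epsilon)$.

Matching lower bounds were first proved for components that are smooth only on average [7, 11, 12]. This left room for a faster method when every component is smooth, and Bi and Gunn [1] announced one. In 2026, Peng, Tang and Jia [13] proved that $\Omega(n+n^{1/2}/\epsilon)$ calls are needed in this case too. Wu et al. [14] extended their construction to higher-order oracles.

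Three questions remain. First, are the convergence bounds of [1] true? Second, what do its estimators guarantee? Third, can any method attain its rate? The theorem of [13], as stated, does not decide the third question, because [1] also assumes that the gradient variance is $O(1)$. Our contributions are as follows.

- We disprove both cases of [1, Theorem 3.3] (Theorems 3.1 and 3.2).
- We prove corrected bounds for the same estimators and step sizes (Theorem 3.3). One inequality replaces the ten one-epoch lemmas of [1].
- We give a short proof of the optimal complexity under the assumptions of [1] (Theorem 3.4). It contains the non-convex lower bound of [13] and rules out the rate of [1, Corollary 3.1] for every algorithm.

**Table 1.** IFO calls when the smoothness constant and the initial gap are $O(1)$.

| Result | Calls | Variance |
|---|---|---|
| SCSG [5] | $O(\epsilon^{-5/3}\wedge n^{2/3}/\epsilon)$ | $O(1)$ |
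| SPIDER, PAGE [7, 8] | $O(\epsilon^{-3/2}\wedge n^{1/2}/\epsilon)$ | $O(1)$ |
| VCSG [1], disproved here | $O(\epsilon^{-3/2}\wedge n^{1/4}/\epsilon)$ | $O(1)$ |
| Every algorithm [13] | $\Omega(n+n^{1/2}/\epsilon)$ | unrestricted |
| Every algorithm, Theorem 3.4 | $\Omega(\epsilon^{-3/2}\wedge n^{1/2}/\epsilon)$ | $O(1)$ |

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices.

**Definition 2.1.** A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume that every $f_i$ in (1) is $L$-smooth.

**Definition 2.2.** A random point $x$ is $\epsilon$-accurate if $\mathbb E\|\nabla f(x)\|^2\le\epsilon$.

For a starting point $\tilde x_0$, put

$$\triangle_f=f(\tilde x_0)-\inf f,\qquad \mathcal S^*=\sup_x\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

Let $\mathcal F_n(L,\Delta,S)$ be the class of problems (1), in any dimension, with $\tilde x_0=0$, $\triangle_f\le\Delta$ and $\mathcal S^*\le S$. We allow $S=\infty$. An algorithm may choose its queries, stopping time and output as arbitrary measurable functions of earlier replies and a random seed.

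We write $\nabla f_I$ for the average of $\nabla f_i$ over $i\in I$. The law $N\sim\mathrm{Geom}(p)$ is $\mathbb P(N=k)=(1-p)p^k$ for $k\ge0$.

## 3 Variance controlled SVRG with unbiased and biased estimation

We first recall the method and the claim. All proofs are in the appendices.

> **Algorithm 1 (the scheme of [1]).** For $j=1,\dots,T$:
> 1. Set $x_0=\tilde x_{j-1}$ and $g_j=\nabla f_{\mathcal I_j}(x_0)$, where $\mathcal I_j$ is a uniform subset of size $B_j$.
> 2. Draw $N\sim\mathrm{Geom}(B_j/(B_j+b_j))$.
> 3. For $0\le k<N$, draw a uniform subset $I_k$ of size $b_j$ and set $x_{k+1}=x_k-\eta_jv_k$.
> 4. Set $\tilde x_j=x_N$.
>
> Return $\tilde x_T^*=\tilde x_j$ with probability proportional to $\eta_jB_j/b_j$.

The estimators that [1] calls weighted unbiased and biased are, respectively,

$$v_k=(1-\lambda)\nabla f_{I_k}(x_k)-\lambda\big(\nabla f_{I_k}(x_0)-g_j\big),\qquad \lambda=\lambda^*:=\tfrac{15-\sqrt{97}}{16},\tag{2}$$

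$$v_k=\tfrac38\big(\nabla f_{I_k}(x_k)-\nabla f_{I_k}(x_0)\big)+\tfrac58g_j.\tag{3}$$

**Claim** ([1, Theorem 3.3 and Corollary 3.1]). Let $0<\gamma\le\frac13$ and $B_j=(\mathcal S^*/\epsilon)\wedge\beta_j$, where $\beta_j=n\mathcal S^*/(\mathcal S^*+0.14\sqrt n\,\sigma\rho^{2j})$, $\sigma\ge0$ and $\rho<1$.

- If $B_j=\mathcal S^*/\epsilon$, then (2) with $b_j=B_j^{1/4}$ and $\eta_j=\gamma/L$ gives
$$\mathbb E\|\nabla f(\tilde x_T^*)\|^2\le\frac{15.7L\triangle_f}{\gamma\sum_jB_j^{3/4}}+\frac{0.17\cdot\mathbf 1_{B_j<n}\,\mathcal S^*}{B_j}.\tag{4}$$
- If $B_j=\beta_j$, then (3) with $b_j=1$ and $\eta_j=\gamma/(L\sqrt{B_j})$ gives
$$\mathbb E\|\nabla f(\tilde x_T^*)\|^2<\frac{5.3L\triangle_f}{\gamma\sum_j\sqrt{B_j}}+0.75\,\mathcal S^*.\tag{5}$$
- When $L\triangle_f$ and $\mathcal S^*$ are $O(1)$, an $\epsilon$-accurate point costs $O(\epsilon^{-3/2}\wedge n^{1/4}/\epsilon)$ calls in expectation.

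Batch sizes are rounded to integers. The pseudocode in [1] differs from its theorem in three ways.

1. It overwrites $\mathcal S^*$ by an expression that is identically zero. We keep the definition of $\mathcal S^*$ used in the theorem.
2. It lists $12\mathcal S^*/\epsilon$ as the batch size. This only rescales $\epsilon$ in our examples.
3. It switches to $\lambda=\frac12$ in (2) unless $\nabla f_{I_k}(x_k)<\nabla f_{I_k}(x_0)$. Our counterexample is one-dimensional, so this test makes sense, and it works with or without the switch.

Both counterexamples use an even $n$ and

$$f_i(x)=\tfrac12x^2+(-1)^ix,\qquad\tilde x_0=2,\qquad\gamma=\tfrac13,\qquad T=1.\tag{6}$$

Here $f(x)=x^2/2$, $L=\mathcal S^*=1$ and $\triangle_f=2$. For any fixed $\sigma$ and $\rho$, we have $\beta_1\to\infty$ as $n\to\infty$.

### 3.1 The weighted unbiased estimator in one epoch

**Theorem 3.1.** *In (6), take an integer $b\ge250$, let $\epsilon=b^{-4}$, and take $n$ so large that $\beta_1>b^4$. With or without the switch,*
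$$\mathbb E\|\nabla f(\tilde x_1^*)\|^2\ge\frac1{648\,b}>\frac{95}{b^3},$$
*whereas the right side of (4) is less than $95/b^3$.*

The two mini-batch gradients in (2) have different weights, so their noise does not cancel. The proof in [1] loses this noise in its Lemma A.3, which asserts $\|(1-\lambda)x-\lambda y\|^2\le(1-\lambda)^2\|x-y\|^2$. That inequality fails for $x=y\ne0$ and $\lambda\neq\frac12$.

### 3.2 The biased estimator in one epoch

**Theorem 3.2.** *In (6), take $n$ so large that $\beta_1\ge128^2$, and let $\epsilon<1/n$. Then $\mathbb E\|\nabla f(\tilde x_1^*)\|^2>1$, whereas the right sides of both (4) and (5) are less than $1$.*

The mean of (3) contains the stale term $\frac14\nabla f(x_0)$. It drives the iterates past the minimizer, towards $-\frac23x_0$. The proofs also show that larger numerical constants cannot rescue (4) or (5).

### 3.3 Convergence over all epochs

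Each bound becomes true, with other constants, once it includes a term for the effect just described.

**Theorem 3.3.** *Let $0<\gamma\le\frac13$ and $\triangle_f,\mathcal S^*<\infty$.*

*(a) For the estimator (2), with $B_j=B$, $b_j=B^{1/4}$ and $\eta_j=\gamma/L$,*
$$\mathbb E\|\nabla f(\tilde x_T^*)\|^2\le\frac{3L\triangle_f}{\gamma TB^{3/4}}+\frac{0.23\cdot\mathbf 1_{B<n}\,\mathcal S^*}{B}+\frac{1.5\,\gamma\,\mathcal S^*}{B^{1/4}}.$$

*(b) For the estimator (3), with $b_j=1$, $\eta_j=\gamma/(L\sqrt{B_j})$ and any batch sizes such that $B_{j+1}\le\frac94B_j$,*
$$\mathbb E\|\nabla f(\tilde x_T^*)\|^2\le\frac{16L\triangle_f/\gamma+\frac43\sqrt{B_1}\,\|\nabla f(\tilde x_0)\|^2+10\,T\mathcal S^*}{\sum_j\sqrt{B_j}}.$$

The growth condition holds for constant batches, and for the sequence $\beta_j$ when $\frac23\le\rho<1$. Unlike the noise term in (5), the one in (b) tends to zero as the batches grow.

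### 3.4 The best rate in both regimes

The complexity formula $O(B+L\triangle_f\sqrt B/\epsilon)$ of [1, Corollary 3.1] has the right shape. It holds with a different estimator and with $B$ of order $n\wedge\epsilon^{-1}$, where [1] takes $B$ of order $\sqrt n\wedge\epsilon^{-1}$.

> **Algorithm 2 (PAGE [8]).** Let $\eta=1/(2L\sqrt B)$ and $K=\lceil8L\Delta\sqrt B/\epsilon\rceil$. Start from $x_0=\tilde x_0$, with $v_0$ a batch gradient of size $B$ at $x_0$. For $0\le k<K-1$:
> 1. Set $x_{k+1}=x_k-\eta v_k$.
> 2. With probability $1/B$, let $v_{k+1}$ be a fresh batch gradient of size $B$ at $x_{k+1}$.
> 3. Otherwise let $v_{k+1}=v_k+\nabla f_i(x_{k+1})-\nabla f_i(x_k)$ for a uniform $i$.
>
> Return one of $x_0,\dots,x_{K-1}$ uniformly at random.

**Theorem 3.4.** *Let $n\ge1$, $L,\Delta,S,\epsilon>0$ and $B=n\wedge\lceil2S/\epsilon\rceil$.*

*(a) ([8, 9]) On $\mathcal F_n(L,\Delta,S)$, Algorithm 2 returns an $\epsilon$-accurate point using at most $B+24L\Delta\sqrt B/\epsilon$ calls in expectation.*

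*(b) There is an absolute constant $c>0$ such that the following holds whenever $\epsilon\le c(L\Delta\wedge S)$. Suppose that, on every problem in $\mathcal F_n(L,\Delta,S)$, an algorithm returns a point with $\|\nabla f\|^2\le4\epsilon$ with probability at least $\frac12$. Then on some problem in the class its expected number of calls is at least*
$$c\Big(B+\frac{L\Delta\sqrt B}{\epsilon}\Big).$$

By Markov's inequality, (b) covers every algorithm with $\epsilon$-accurate output.

The outline of the lower bound comes from earlier work. Chains of gated stages go back to Carmon et al. [10]. The regularized chain, the balance that produces $\sqrt n$, the truncated oracle and an auxiliary quadratic all appear in [13, 14]. Confining the noise to a single stage is an idea of Arjevani et al. [11].

Our simplification is in how a stage is hidden. In [13], each component holds a weakly biased copy of a secret sign vector, drawn from a table with prescribed column sums. The analysis needs a mutual information bound for sampling without replacement, data processing, and an argument to add up stages of random duration.

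Here each component holds a small set of the secret coordinates exactly. The unseen signs then remain independent, and the stages can be revealed on a fixed timetable. A coordinatewise arctangent replaces the radial map of [13], so the gradient is bounded below one coordinate at a time.

## 4 Application

Setting $L=\Delta=S=1$ in Theorem 3.4 gives the correct form of the rate in [1].

**Corollary 4.1.** *For all $n$ and all $\epsilon\le c$, the optimal expected cost of an $\epsilon$-accurate point on $\mathcal F_n(1,1,1)$ is $\Theta(\epsilon^{-3/2}\wedge n^{1/2}/\epsilon)$.*

At $\epsilon=1/n$, every algorithm therefore needs $\Omega(n^{3/2})$ calls, while the Claim promises $O(n^{5/4})$. This refutation does not depend on how the pseudocode of VCSG is read.

Two other choices of parameters are useful. Taking $S=\infty$ gives the bound $\Omega(n+\sqrt nL\Delta/\epsilon)$ of [13, Theorem 3.1].

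Taking $n\ge2S/\epsilon$ gives $\Omega(S/\epsilon+L\Delta\sqrt S\,\epsilon^{-3/2})$. An IFO can simulate uniform sampling. So this bound also holds for stochastic optimization in which every sample function is $L$-smooth, even when samples may be reused. Lower bounds in that setting are raised as a question in [11, Section 6] and are still described as open in [15].

## 5 Discussion

The main theorem of [1] fails in both of its cases, and no IFO algorithm has its $n^{1/4}/\epsilon$ rate. The rate $\epsilon^{-3/2}$ is attainable and, for $n\ge1/\epsilon$, optimal. We prove it for PAGE and make no such claim for VCSG, whose two estimators satisfy the weaker Theorem 3.3. These are worst-case results, and they say nothing about the experiments in [1].

## Appendix A. Technical lemmas

These three facts are standard. The first two are used in the same way in [5].

**Lemma A.1.** *If $I$ is a uniform subset of size $b$ and $n\ge2$, then*
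$$\mathbb E\|\nabla f_I(x)-\nabla f(x)\|^2=\frac{n-b}{(n-1)b}\cdot\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\frac{\mathbf 1_{b<n}\,\mathcal S^*}{b}.$$

*Proof.* The vectors $u_i=\nabla f_i(x)-\nabla f(x)$ sum to zero. Hence the mean of $\langle u_i,u_{i'}\rangle$ over distinct pairs is $-\frac1{n(n-1)}\sum_i\|u_i\|^2$. Now expand the square. ∎

**Lemma A.2.** *If $N\sim\mathrm{Geom}(B/(B+b))$ and $|\phi_k|=O(k+1)$, then $\mathbb E(\phi_N-\phi_{N+1})=\frac bB(\phi_0-\mathbb E\phi_N)$.*

*Proof.* With $p=B/(B+b)$, rearrange $\mathbb E\phi_N=(1-p)\phi_0+p\,\mathbb E\phi_{N+1}$. ∎

**Lemma A.3.** *Fix $x$, $u$ and $\alpha>0$. If $x^+=x-\alpha(u+\zeta)$ and $\mathbb E\zeta=0$, then*
$$\|\nabla f(x)\|^2\le\frac2\alpha\big(f(x)-\mathbb Ef(x^+)\big)+\|u-\nabla f(x)\|^2-(1-L\alpha)\|u\|^2+L\alpha\,\mathbb E\|\zeta\|^2.$$

*Proof.* Smoothness gives $\mathbb Ef(x^+)\le f(x)-\alpha\langle\nabla f(x),u\rangle+\frac{L\alpha^2}2(\|u\|^2+\mathbb E\|\zeta\|^2)$. Substitute $2\langle g,u\rangle=\|g\|^2+\|u\|^2-\|u-g\|^2$ with $g=\nabla f(x)$. ∎

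We also use Hoeffding's inequality [16]: a sum of $D$ independent $[0,1]$-valued variables exceeds its mean by at least $\tau D$ with probability at most $e^{-2\tau^2D}$.

## Appendix B. One-epoch analysis

We define the inner iterates $x_k$ for all $k\ge0$, independently of $N$. For the problem (6), let $e$ and $\xi_k$ be the averages of $(-1)^i$ over $\mathcal I_1$ and $I_k$. Both have mean zero and lie in $[-1,1]$.

### Proof of Theorem 3.1

Here $B_1=b^4$, $b_1=b$ and $\eta_1=\frac13$. Let $\lambda_k\in\{\lambda^*,\frac12\}$ be the weight used at step $k$. Then

$$x_{k+1}=x_k-\tfrac13\big[(1-\lambda_k)x_k+(1-2\lambda_k)\xi_k+\lambda_ke\big].$$

Since $|(1-2\lambda_k)\xi_k+\lambda_ke|\le1-\lambda_k$, the point $x_{k+1}$ is a strict convex combination of $x_k$ and a point of $[-1,1]$. Thus $x_k<2$ for all $k\ge1$. The test in the switch is exactly $x_k<2$, so $\lambda_k=\lambda^*$ for all $k\ge1$.

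We have $1-2\lambda^*>\frac13$, and Lemma A.1 gives $\mathbb E\xi_k^2\ge1/(2b)$ because $n\ge2b$. For $k\ge1$, the variance of $x_{k+1}$ given the past is therefore at least $1/(162b)$. As $\mathbb P(N\ge2)\ge\frac14$, we obtain $\mathbb E\tilde x_1^2\ge1/(648b)$.

The right side of (4) is $94.2/b^3+0.17/b^4<95/b^3$. Finally, $648\cdot95<250^2$. ∎

### Proof of Theorem 3.2

Write $B=B_1$. The estimator is $v_k=\frac38x_k+\frac14x_0+\frac58e$, and the step size is $1/(3\sqrt B)$. Hence

$$\mathbb Ex_k=\Big(-\frac23+\frac53u^k\Big)x_0,\qquad u=1-\frac1{8\sqrt B}.$$

Summing a geometric series gives $\mathbb Eu^N=1/(1+\sqrt B/8)\le\frac1{17}$. So $\mathbb E\tilde x_1<-x_0/2$, and $\mathbb E\tilde x_1^2>x_0^2/4=1$.

The right side of (5) is at most $31.8/128+0.75<1$. That of (4) is at most $95/128^{3/2}<1$. ∎

For any other constants in (5), the same proof works if we first take $x_0$ large and then take $n$ large.

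### Proof of Theorem 3.3

> *Proof sketch.* Within an epoch, both methods are SGD with a fixed bias. Apply Lemma A.3 at the random time $N$, then sum over epochs.

Put $F_j=\mathbb Ef(\tilde x_j)-\inf f$ and $G_j=\mathbb E\|\nabla f(\tilde x_j)\|^2$. In epoch $j$, let $e_j=g_j-\nabla f(x_0)$. Both estimators have the form

$$v_k=a\nabla f(x_k)+h+\zeta_k.$$

Here $h$ is fixed during the epoch. Given the past, $\zeta_k$ has mean zero and second moment at most $V$. Lemma A.1 and the triangle inequality in $L^2$ give the following values.

| Estimator | $a$ | $h$ | $V$ |
|---|---|---|---|
| (2) | $1-\lambda^*$ | $\lambda^*e_j$ | $\mathcal S^*/b_j$ |
| (3) | $3/8$ | $\frac14\nabla f(x_0)+\frac58e_j$ | $4a^2\mathcal S^*$ |

Let $\phi_k=\mathbb Ef(x_k)-\inf f\ge0$. Apply Lemma A.3 with $\alpha=a\eta_j\le1/L$, $u=\nabla f(x_k)+h/a$ and $\zeta=\zeta_k/a$:

$$\mathbb E\|\nabla f(x_k)\|^2\le\frac2{a\eta_j}(\phi_k-\phi_{k+1})+\frac{\mathbb E\|h\|^2}{a^2}+\frac{L\eta_jV}a.$$

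By induction on $j$, the quantities $F_{j-1}$ and $G_{j-1}$ are finite, so this shows that $\phi_k=O(k+1)$. Averaging over $k=N$ with Lemma A.2 gives

$$G_j\le\frac{2b_j}{a\eta_jB_j}(F_{j-1}-F_j)+\frac{\mathbb E\|h\|^2}{a^2}+\frac{L\eta_jV}a.\tag{7}$$

(a) We have $1/a<1.5$, $(\lambda^*/a)^2<0.23$ and $\mathbb E\|e_j\|^2\le\mathbf 1_{B<n}\mathcal S^*/B$. Average (7) over $j$.

(b) The error $e_j$ has mean zero given $x_0$, so $\mathbb E\|h\|^2/a^2\le\frac49G_{j-1}+\frac{25}9\mathcal S^*/B_j$. Also $L\eta_jV/a\le\mathcal S^*/(2\sqrt{B_j})$. Hence

$$\sqrt{B_j}\,G_j\le\frac{16L}{3\gamma}(F_{j-1}-F_j)+\frac49\sqrt{B_j}\,G_{j-1}+\frac{10}3\mathcal S^*.$$

For $j\ge2$ we have $\frac49\sqrt{B_j}\le\frac23\sqrt{B_{j-1}}$. Summing and absorbing these terms on the left gives

$$\frac13\sum_{j=1}^T\sqrt{B_j}\,G_j\le\frac{16L\triangle_f}{3\gamma}+\frac49\sqrt{B_1}\,G_0+\frac{10}3T\mathcal S^*.$$

The output weights are proportional to $\sqrt{B_j}$, which proves (b). ∎

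## Appendix C. Complexity analysis for $L$-smooth objectives

### C.1 Proof of Theorem 3.4(a)

This is the argument of [8, 9], included for completeness. Put $U_k=\mathbb E\|v_k-\nabla f(x_k)\|^2-\epsilon/2$.

A fresh batch has mean squared error at most $\epsilon/2$ by Lemma A.1. A recursive update adds to the error a conditionally centred term with second moment at most $L^2\eta^2\|v_k\|^2$. Therefore

$$U_0\le0,\qquad U_{k+1}\le\Big(1-\frac1B\Big)U_k+\frac1{4B}\mathbb E\|v_k\|^2.$$

Unrolling gives $\sum_{k<K}U_k\le\frac14\sum_{k<K}\mathbb E\|v_k\|^2$. Now sum Lemma A.3 over $k<K$, with $\alpha=\eta$, $u=v_k$ and $\zeta=0$. Since $1-L\eta\ge\frac12$,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2\Delta}{\eta K}+\frac\epsilon2\le\epsilon.$$

The expected cost is at most $B+3(K-1)$. ∎

### C.2 Hidden signs

Fix integers $M\ge1$ and $\omega\in[n]$, and put

$$\kappa=n/\omega,\qquad\delta=\kappa^{-1/2},\qquad q=\lceil\kappa/4\rceil.$$

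Let $D$ be a multiple of $n$ such that $qM^2e^{-D/32}\le\frac14$. Component $i$ owns the *window*

$$J_i=\{l\in[D]:(l-i)\bmod n\in\{0,\dots,\omega-1\}\}.$$

Each window has $D/\kappa$ elements, and each $l$ lies in exactly $\omega$ windows.

Points $x$ are $M\times D$ arrays, viewed as vectors. The secret is a uniform array of signs $s\in\{\pm1\}^{M\times D}$. Say that $x$ *matches row $t$* if $s_{t,l}x_{t,l}>0$ for at least $3D/4$ values of $l$.

Call a family of smooth components $f_i^s$ *sequential* if, for every $i$ and $t$, there is a smooth function $f_i^{s,t}$ with two properties:

- it depends on $s$ only through rows $1,\dots,t-1$ and the window $J_i$ of row $t$;
- it equals $f_i^s$ near every point that matches none of the rows $t,\dots,M$.

**Lemma C.1.** *Run any algorithm on a sequential family. With probability at least $\frac34$, none of its first $qM$ query points matches row $M$.*

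*Proof.* Fix the seed, and split the queries into $M$ phases of length $q$. Consider a simulated run in which a query to component $i$ in phase $t$ is answered using $f_i^{s,t}$. Expose all rows before $t$ when phase $t$ starts. Expose the window $J_i$ of row $t$ when such a query is answered.

Each query point in phase $t$ is determined by the signs exposed before it. Given these, the other signs are independent and uniform. In each row $r\ge t$, at most $(q-1)D/\kappa\le D/4$ signs have been exposed. So the number of $l$ with $s_{r,l}x_{r,l}>0$ has conditional mean at most $5D/8$. By Hoeffding's inequality, the point matches row $r$ with probability at most $e^{-D/32}$.

By a union bound, with probability at least $\frac34$ no query in any phase $t$ matches any row $r\ge t$. On this event every simulated reply equals the true reply. By induction on the queries, the true run is then the simulated run. ∎

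### C.3 The hard problem

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In the coordinates $w_{t,l}=\sqrt D\,s_{t,l}x_{t,l}$, define

$$z_t=\frac1D\sum_l\psi(w_{t,l}),\qquad y_{t,i}=\frac1{|J_i|}\sum_{l\in J_i}\arctan(\delta w_{t,l}),\qquad y_t=\frac1n\sum_iy_{t,i}=\frac1D\sum_l\arctan(\delta w_{t,l}).$$

Thus $z_t$ measures progress in row $t$, and $z_t<\frac34$ unless $x$ matches that row. Define gates by $A_0=1$ and

$$\Gamma_t=\psi(16z_t-12),\qquad A_t=\psi(16z_t-13),\qquad\Theta_t=1-\psi\Big(\sum_{r\ge t}\Gamma_r\Big).$$

The problem is

$$f=\frac\delta8\|x\|^2-\sum_{t=1}^MA_{t-1}(\delta+y_t),\qquad f_i=f-\sum_{t=1}^MA_{t-1}\Theta_t\,(y_{t,i}-y_t).\tag{8}$$

The average of the $f_i$ is $f$, by the definition of $y_t$.

**Lemma C.2.** *There is an absolute constant $C_0\ge1$ for which the following hold.*

1. *The family (8) is sequential.*
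2. *$f(0)-\inf f\le3\delta M$.*
3. *If $x$ does not match row $M$, then $\|\nabla f(x)\|^2>\delta^2/128$.*
4. *Each $f_i$ is $C_0$-smooth, and $\|\nabla f_i-\nabla f\|^2\le C_0$ everywhere.*

*Proof of 1.* Obtain $f_i^{s,t}$ from (8) by replacing $A_r$ and $\Gamma_r$ with zero for all $r\ge t$. This changes nothing on the open set where $z_r<\frac34$ for all $r\ge t$.

After the replacement, terms of index greater than $t$ vanish. Terms of index less than $t$ involve only rows before $t$. Since $\Theta_t$ becomes $1$, the two terms of index $t$ add up to $-A_{t-1}(\delta+y_{t,i})$. This involves row $t$ only through $J_i$.

*Proof of 2.* We have $f(0)=-\delta$. Since $|\arctan u|\le|u|$ and $0\le A_t\le1$,

$$f\ge\frac\delta D\sum_{t,l}\Big(\frac{w_{t,l}^2}8-|w_{t,l}|-1\Big)\ge-3\delta M.$$

*Proof of 3.* Differentiation gives $\partial f/\partial x_{t,l}=\delta s_{t,l}H_{t,l}/\sqrt D$, where

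$$H_{t,l}=\frac{w_{t,l}}4-\frac{A_{t-1}}{1+\delta^2w_{t,l}^2}-16\,\psi'(16z_t-13)\,\psi'(w_{t,l})\Big(1+\frac{y_{t+1}}\delta\Big).$$

The last term is absent for $t=M$. Suppose that the assertion fails, so that $\frac1D\sum_{t,l}H_{t,l}^2\le\frac1{128}$.

If $w_{t,l}\le0$, then $\psi'(w_{t,l})=0$ and $H_{t,l}\le w_{t,l}/4$. So in each row the negative parts of the $w_{t,l}$ have mean square at most $\frac18$, and hence mean at most $1$. It follows that $y_t\ge-\delta$ for every $t$. Consequently, for all $t$ and $l$,

$$H_{t,l}\le\frac{w_{t,l}}4-\frac{A_{t-1}}{1+\delta^2w_{t,l}^2}.$$

Let $t$ be the first row with $z_t<\frac78$, which exists because $z_M<\frac34$. Then $A_{t-1}=1$, and more than $D/8$ indices $l$ have $w_{t,l}<1$. Each of them satisfies $H_{t,l}\le-\frac14$. Indeed, for $w_{t,l}<-1$ the first term suffices, and for $|w_{t,l}|\le1$ the bound is at most $\frac14-\frac12$. Thus $\frac1D\sum_lH_{t,l}^2>\frac1{128}$, a contradiction.

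*Proof of 4.* Call a function *tame* if its value, gradient and Hessian are bounded by absolute constants. Tameness is preserved by averages, by sums and products of boundedly many functions, and by composition with a fixed smooth function of one variable.

Let $\varphi$ be $\psi$ or $\arctan$, and let $J$ be a nonempty set of coordinates. The function $|J|^{-1}\sum_{l\in J}\varphi(\pm\sqrt{|J|}\,x_l)$ is tame: its $|J|$ partial derivatives are $O(|J|^{-1/2})$, and its Hessian is diagonal with bounded entries. Both $z_t$ and $y_{t,i}$ have this form, because $\delta\sqrt D=\sqrt{|J_i|}$. Hence $y_t$, $A_t$ and $\Gamma_t$ are tame too.

Next let $P=\sum_{r\ge t}\Gamma_r$. Its Hessian is block diagonal, so has norm at most an absolute constant $C_1$. Then

$$0\le P\big(x-\nabla P(x)/C_1\big)\le P(x)-\frac{\|\nabla P(x)\|^2}{2C_1}.$$

So $\nabla P$ is bounded where $P\le1$. Elsewhere $\psi'(P)=\psi''(P)=0$. Therefore $\Theta_t$ is tame.

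Each term $A_{t-1}(\delta+y_t)$ is tame and involves only rows $t-1$ and $t$. The terms with even $t$ have a block diagonal Hessian, as do those with odd $t$. So $\nabla^2f$ is bounded by an absolute constant.

Finally, fix $x$ and let $t\in[M]$ be the largest index with $A_{t-1}(x)\ne0$. For $r>t$, the factor $A_{r-1}$ vanishes at $x$ together with its derivatives, because $\psi$ is flat at each of its zeros. For $r<t$, we have $\Theta_r=0$ near $x$, because $z_{t-1}>\frac{13}{16}$ forces $\Gamma_{t-1}=1$. So only the tame term $A_{t-1}\Theta_t(y_{t,i}-y_t)$ contributes to the derivatives of $f_i-f$ at $x$. Its gradient and Hessian bounds prove assertion 4. ∎

### C.4 Proof of Theorem 3.4(b)

> *Proof sketch.* Rescale (8). The variance budget determines $\kappa$, the gap determines $M$, and each row costs about $\kappa/4$ calls.

Let $C=1536\,C_0$, and assume that $\epsilon\le(L\Delta\wedge S)/C$. Choose

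$$\omega=\max\{1,\lceil Cn\epsilon/S\rceil\},\qquad\kappa=n/\omega,\qquad M_0=\Big\lfloor\frac{L\Delta}{C\epsilon\sqrt\kappa}\Big\rfloor,\qquad M=\max\{M_0,1\}.$$

Then $\omega\le n$, $C\kappa\epsilon\le S$, and $\kappa\ge\frac12\big(n\wedge\frac S{C\epsilon}\big)\ge B/(6C)$.

*Case $M_0\ge1$.* Put $\mu=\sqrt{512\kappa\epsilon}$ and

$$\hat f_i(x)=\frac{C_0\mu^2}L\,f_i\Big(\frac{Lx}{C_0\mu}\Big).$$

By Lemma C.2, these components are $L$-smooth. Their variance is at most $C_0\mu^2\le S$, and their gap is at most $C\epsilon\sqrt\kappa M/L\le\Delta$. Rescaling does not affect matching. So the family is sequential, and $\|\nabla\hat f(x)\|^2>\mu^2\delta^2/128=4\epsilon$ unless $x$ matches row $M$.

*Case $M_0=0$.* There is one row, and we take

$$\hat f_i(x)=\frac L2\|x\|^2-4\kappa\sqrt{\epsilon/D}\,\sum_{l\in J_i}s_{1,l}x_{1,l}.$$

This family is $L$-smooth, and it is sequential with $f_i^{s,1}=\hat f_i$. Its variance is at most $16\kappa\epsilon\le S$, and its gap is $8\epsilon/L\le\Delta$. Its average has gradient $Lx-4\sqrt{\epsilon/D}\,s$. If $x$ does not match the row, more than $D/4$ coordinates of this vector have square at least $16\epsilon/D$. So again $\|\nabla\hat f(x)\|^2>4\epsilon$.

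In both cases we have a sequential family in $\mathcal F_n(L,\Delta,S)$ on which every successful output matches row $M$. Regard the output as one further query, followed by dummy queries. By Lemma C.1, the probability of succeeding with fewer than $qM$ calls is at most $\frac14$. The algorithm succeeds with probability at least $\frac12$, so it makes at least $qM$ calls with probability at least $\frac14$.

For some fixed $s$, its expected number of calls is therefore at least

$$\frac{qM}4\ge\frac{\kappa(M_0+1)}{32}\ge\frac1{32}\max\Big\{\kappa,\frac{L\Delta\sqrt\kappa}{C\epsilon}\Big\}.$$

Since $\kappa\ge B/(6C)$, this proves the theorem. ∎
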